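\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\bE{\mathbb{E}}
\def\cM{\mathcal{M}}
\def\sB{\mathsf{B}}
\def\sV{\mathsf{V}}
\def\Var{\mathsf{Var}}
\def\ii{\mathrm{i}}

\begin{document}

\title{The Bias--Variance Frontier for Entropy and Power Sums of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the worst case bias of an estimator can be when its worst case variance is at most $v$. The data are $n$ samples from a distribution on $S$ symbols, and the target is the Shannon entropy (the case $\alpha=1$) or a power sum $\sum_i p_i^\alpha$ with $0<\alpha<2$, $\alpha\ne1$. Put $L=\min\{n,\ln(e+vn^{2\alpha}/\min\{S,n\})\}$. If $v$ exceeds the worst case variance of the Maximum Likelihood Estimator (MLE) by at least a fixed factor greater than one, and $S\le nL$, we show that the least bias over all estimators has order $S/(nL)^\alpha$. We identify the exact leading constant when $S\to\infty$, $1\ll L\ll n$ and $S\ll nL$.

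As a corollary, entropy can be estimated consistently with variance of the same order as that of the MLE if and only if $n\gg S/\ln\ln S$. This threshold lies strictly between the $S$ samples needed by the MLE and the $S/\ln S$ needed by unrestricted estimators. When $S/\ln S\ll n\le S^{1+o(1)}$, every minimax rate-optimal entropy estimator has worst case variance larger than that of the MLE by a power of $S$. For power sums with $\alpha\le1/2$ and $n\ge S$, no estimator with variance of the order of the MLE's has bias of smaller order. For $\alpha<1/2$ we also determine the order of the least bias at all smaller variances, where Dirichlet prior smoothing attains it.
\end{abstract}

\section{Introduction}

The Shannon entropy and the power sums,
\begin{equation}
H(P)=\sum_{i=1}^S-p_i\ln p_i,\qquad F_\alpha(P)=\sum_{i=1}^Sp_i^\alpha,
\end{equation}
are standard measures of the spread of a discrete distribution $P=(p_1,\ldots,p_S)$. They are usually estimated by evaluating them at the empirical distribution $P_n$ of $n$ i.i.d.\ samples, which gives the Maximum Likelihood Estimator (MLE). Jiao, Venkat, Han, and Weissman~\cite{mle} bounded the bias and the variance of the MLE separately. For entropy and $n\ge15S$ they obtained
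\begin{equation}\label{eq.mlerisk}
\sup_P\bE_P(H(P_n)-H(P))^2\asymp\frac{S^2}{n^2}+\frac{\ln^2S}{n},
\end{equation}
with the first term coming from the bias and the second from the variance. They also showed that Dirichlet prior smoothing does not lower the required sample size.

Better estimators exist. Valiant and Valiant~\cite{vv} showed that the optimal sample size has order $S/\ln S$. For $n\gtrsim S/\ln S$ the minimax risk is~\cite{wy,minimax}
\begin{equation}\label{eq.minimaxrisk}
\inf_{\hat H}\sup_P\bE_P(\hat H-H(P))^2\asymp\frac{S^2}{(n\ln S)^2}+\frac{\ln^2S}{n}.
\end{equation}
Since \eqref{eq.mlerisk} and \eqref{eq.minimaxrisk} share their second term, one might conclude that a logarithmic factor can be removed from the bias at no cost in variance. The known analyses do not show this, because their variance bounds contain a further term that is absorbed into the squared bias. How much of the bias of the MLE can be removed while keeping its variance?

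The main contribution of this paper is to determine the least worst case bias as a function of the permitted worst case variance, in the ranges given in Section~\ref{sec.main}. The lower bound holds for all estimators. For entropy with $n\asymp S$, the least bias at any fixed multiple $A>1$ of the variance of the MLE is asymptotic to
\begin{equation}\label{eq.headline}
\frac{\kappa_1S}{2n\ln\ln S},
\end{equation}
where $\kappa_1$ is a classical constant of polynomial approximation. So the MLE can be improved at essentially its own variance, but only by an iterated logarithm. The full logarithm in \eqref{eq.minimaxrisk} costs a power of $S$ in variance. Entropy is an intermediate case in this respect. For $n\ge S^{1/\alpha}$, the effective sample size available at the variance of the MLE is $n$ when $\alpha\le1/2$, and $n\ln n$ when $1/2<\alpha<1$.

The conflict between bias and variance in entropy estimation has long been observed for particular estimators. Paninski~\cite{paninski} noted that polynomial approximation of degree $n$ gives very small bias and very large variance, and he designed an estimator by balancing upper bounds on the two; see also Sch\"urmann~\cite{schurmann}. Acharya \emph{et al.}~\cite{ados} gave sample-optimal estimators on which one observation has influence $O(n^{c-1})$, for any fixed $c>0$. To our knowledge, the best previous lower bound on the bias in the setting of \eqref{eq.headline} is the one implied by \eqref{eq.minimaxrisk}, of order $S/(n\ln S)$.

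In Gaussian white noise, Low~\cite{low} characterized the bias--variance trade-off for linear functionals. Derumigny and Schmidt-Hieber~\cite{dsh} developed general lower bounds, and showed in sparse Gaussian models that small bias can force polynomially larger variance. Our use of several likelihood ratios at once is a complex-valued form of their $\chi^2$ inequality. We also use the duality between polynomial approximation and moment matching~\cite{lns,cailow,wy,minimax}. Complex analysis was applied to related functional estimation problems by Polyanskiy and Wu~\cite{pw}. Our upper bound rests on a bound for Bernstein coefficients of the kind proved by Vinayak \emph{et al.}~\cite{vkvk}.

Section~\ref{sec.prelim} fixes notation and Section~\ref{sec.main} states the results. Section~\ref{sec.ideas} explains the method and states the main lemmas. Sections~\ref{sec.upper} and~\ref{sec.lower} derive the theorems from these lemmas, which are proved in the appendices.

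\section{Preliminaries}\label{sec.prelim}

Throughout, $S,n\ge2$, and $\cM_S$ is the set of distributions on $\{1,\ldots,S\}$. We observe $Z_1,\ldots,Z_n$ drawn i.i.d.\ from $P\in\cM_S$, and $X_i$ counts the occurrences of symbol $i$. Fix $\alpha\in(0,2)$ and write
\begin{equation}
F(P)=\sum_{i=1}^Sf(p_i),\qquad f(x)=\begin{cases}x^\alpha&\alpha\ne1,\\-x\ln x&\alpha=1.\end{cases}
\end{equation}
Thus $\alpha=1$ always refers to entropy. An estimator $\hat F$ is any real function of the samples, and it may depend on $S$. Randomization does not help, since averaging it out preserves the mean and does not increase the variance. Define
\begin{equation}
\sB(\hat F)=\sup_{P\in\cM_S}|\bE_P\hat F-F(P)|,\qquad \sV(\hat F)=\sup_{P\in\cM_S}\Var_P(\hat F),\qquad v_0=\sV(F(P_n)).
\end{equation}
The \emph{bias--variance frontier} is
\begin{equation}
b^*(v)=\inf\{\sB(\hat F):\sV(\hat F)\le v\},\qquad 0\le v\le\infty.
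\end{equation}
We describe it in terms of
\begin{equation}\label{eq.L}
L=L(v)=n\wedge\ln\left(e+\frac{v\,n^{2\alpha}}{S\wedge n}\right).
\end{equation}

Every polynomial $Q$ of degree at most $n$ can be written uniquely as $Q(x)=\sum_{j=0}^na_j\binom njx^j(1-x)^{n-j}$. We call the $a_j$ its \emph{Bernstein coefficients}. Then $a_{X_i}$ is an unbiased estimator of $Q(p_i)$. The Bernstein polynomial $B_n[g]$ of a function $g$ has coefficients $g(j/n)$. The operator $B_n$ increases neither the supremum norm nor the degree of a polynomial.

We use the following bounds from \cite[Theorems 1 and 3, Lemmas 7, 8 and 15]{mle}:
\begin{equation}\label{eq.source}
\|B_n[f]-f\|\lesssim n^{-(\alpha\wedge1)},\qquad
v_0\lesssim\begin{cases}S/n^{2\alpha}&0<\alpha\le1/2,\\S^{2-2\alpha}/n&1/2<\alpha<1,\ n\ge S,\\(\ln S)^2/n&\alpha=1,\\1/n&1<\alpha<2.\end{cases}
\end{equation}
In particular, $\sB(F(P_n))\lesssim S/n^\alpha$ for $\alpha\le1$.

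Let $E_K(g;\Delta)$ be the error of best uniform approximation of $g$ on $[0,\Delta]$ by polynomials of degree at most $K$, and let $E_K(g)=E_K(g;1)$. The limit
\begin{equation}\label{eq.kappa}
\kappa_\alpha=\lim_{K\to\infty}K^{2\alpha}E_K(f)
\end{equation}
exists and lies in $(0,\infty)$. This is due to Bernstein~\cite{bernstein} for $\alpha\ne1$ and to Ibragimov~\cite{ibragimov} for $\alpha=1$; see also~\cite{minimax}.

\emph{Notation:} We write $\wedge$ and $\vee$ for minimum and maximum. The norm $\|\cdot\|$ is the supremum norm on $[0,1]$ for functions, and the total mass $\int d|\eta|$ for signed measures $\eta$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha$ and, where it appears, on the factor $A$. Along a sequence of problems, $a\ll b$ means $a/b\to0$ and $a\sim b$ means $a/b\to1$.

\section{Main results}\label{sec.main}

\subsection{The frontier}

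We state the two directions separately and combine them in Corollary~\ref{cor.frontier}.

\begin{theorem}[Upper bounds]\label{thm.upper}
Fix $A>1$, let $v\ge Av_0$, and put $L=L(v)$.
\begin{enumerate}
\item If $0<\alpha\le1$, then $b^*(v)\lesssim S/(nL)^\alpha$. If $1<\alpha<2$, then $b^*(v)\lesssim(S\wedge nL)/(nL)^\alpha$.
\item If $1\ll L\ll n$, then $b^*(v)\le(\kappa_\alpha+o(1))\,S/(nL)^\alpha$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm.lower}
Let $0\le v\le\infty$ and put $L=L(v)$.
\begin{enumerate}
\item For all $S$ and $n$, we have $b^*(v)\gtrsim(S\wedge nL)/(nL)^\alpha$.
\item If $S\to\infty$, $1\ll L\ll n$ and $S\ll nL$, then $b^*(v)\ge(\kappa_\alpha-o(1))\,S/(nL)^\alpha$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor.frontier}
Fix $A>1$ and let $v\ge Av_0$. If $\alpha\le1$, assume also that $S\le nL$. Then
\begin{equation}
b^*(v)\asymp\frac{S\wedge nL}{(nL)^\alpha}.
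\end{equation}
If moreover $S\to\infty$, $1\ll L\ll n$ and $S\ll nL$, then $b^*(v)\sim\kappa_\alpha S/(nL)^\alpha$.
\end{corollary}

A variance budget $v$ therefore buys an effective sample size of $nL(v)$. With no constraint we have $L=n$. In that case the corollary says that for $S\le n^2$ the least bias of any entropy estimator has order $S/n^2$.

\subsection{Estimating $H(P)$ and $F_\alpha(P)$ with the variance of the MLE}

\begin{corollary}\label{cor.entropy}
Let $\alpha=1$, fix $A>1$, and let $S\to\infty$. If $n\gg S/\ln\ln S$, then
\begin{equation}
b^*(Av_0)\sim\frac{\kappa_1S}{n\,[\ln(1+n/S)+2\ln\ln S]}.
\end{equation}
If $n=O(S/\ln\ln S)$, then $b^*((\ln S)^c/n)$ is bounded away from zero for every fixed $c>0$. Hence estimators with $\sV(\hat H)\le Av_0$ and vanishing worst case squared error exist if and only if $n\gg S/\ln\ln S$.
\end{corollary}

By the bounded differences inequality, $n\gg S/\ln\ln S$ is also necessary for any consistent estimator that moves by at most $(\ln n)^{O(1)}/n$ when one observation is changed, as the MLE does.

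\begin{corollary}\label{cor.power}
Fix $A>1$. For the power sums,
\begin{equation}
b^*(Av_0)\asymp\begin{cases}S/n^\alpha&0<\alpha\le1/2,\ n\ge S,\\
S/(n\ln(en/S))^\alpha&1/2<\alpha<1,\ n\ge S,\\
(S\wedge n\ln n)/(n\ln n)^\alpha&1<\alpha<2.\end{cases}
\end{equation}
\end{corollary}

For $\alpha\le1/2$ and $n\ge S$, the MLE thus lies on the frontier up to constants, although its risk is not minimax rate-optimal. Table~\ref{tab} compares the cases.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Functional&Regime&Order of the effective sample size $nL(Av_0)$\\\hline
$F_\alpha(P)$, $0<\alpha\le1/2$&$n\ge S$&$n$\\\hline
$F_\alpha(P)$, $1/2<\alpha<1$&$n\ge S^{1/\alpha}$&$n\ln n$\\\hline
$H(P)$&$S/\ln\ln S\ll n\lesssim S$&$n\ln\ln n$\\\hline
$F_\alpha(P)$, $1<\alpha<2$&all $S$ and $n$&$n\ln n$\\\hline
\end{tabular}
\caption{What can be gained at a fixed multiple $A>1$ of the variance of the MLE}
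\label{tab}
\end{table}

\subsection{The variance of minimax rate-optimal estimators}

\begin{corollary}\label{cor.variance}
Let $S\to\infty$ and $n\gg S/\ln S$. Fix $c>0$ and put $\beta=(\kappa_\alpha/c)^{1/\alpha}$. Then
\begin{equation}\label{eq.varlower}
\sB(\hat F)\le\frac{cS}{(n\ln S)^\alpha}\quad\Longrightarrow\quad\sV(\hat F)\ge\frac{S^{1+\beta-o(1)}}{n^{2\alpha}}.
\end{equation}
The exponent $\beta$ cannot be increased if $v_0\le S^{1+\beta}/n^{2\alpha}$.

Suppose further that $\alpha=1$ and $n\le S^{1+o(1)}$, or that $\alpha\le1/2$ and $n\ge S$. Then every sequence of estimators whose worst case squared error is within a constant factor of the minimax risk satisfies $\sV(\hat F)\ge S^{c'}v_0$ for some $c'>0$ and all large $S$.
\end{corollary}

\subsection{Smaller variances and Dirichlet prior smoothing}

Let $r=\max_PF(P)-\min_PF(P)$. This is $\ln S$ for entropy and $|S^{1-\alpha}-1|$ otherwise. A constant estimator achieves bias $r/2$.

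\begin{theorem}\label{thm.small}
\leavevmode
\begin{enumerate}
\item For $1/2\le\alpha<2$ there is $c_\alpha>0$ such that $r/4\le b^*(v)\le r/2$ whenever $n\ge S$ and $v\le c_\alpha v_0$.
\item Let $0<\alpha<1/2$ and $0<v\le S/n^{2\alpha}$, and put $u=(S/(nv))^{1/(1-2\alpha)}$. Then
\begin{equation}
b^*(v)\asymp S\,(u\wedge S^{-1})^\alpha.
\end{equation}
This order is attained by evaluating $F_\alpha$ at the Dirichlet smoothed distribution $\big((X_i+a)/(n+Sa)\big)_{i\le S}$ with $a=nu$.
\end{enumerate}
\end{theorem}

For $\alpha<1/2$, the frontier changes from a power of $v$ to a power of $\ln v$ at $v\asymp S/n^{2\alpha}$. Two ranges are not settled here. For $\alpha>1/2$ we do not describe the transition between $c_\alpha v_0$ and $Av_0$. For $\alpha\le1$ and $S\gg nL$, Theorem~\ref{thm.lower} shows that the bias does not vanish, but we do not in general determine its order.

\section{Fundamental ideas of our analysis}\label{sec.ideas}

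Both bounds express the same principle. As a function of one small probability $p_i$, the mean of an estimator with variance $v$ can resolve as much detail as a polynomial of degree $\sqrt{nL(v)}$ on $[0,1]$, and no more.

\subsection{Variance}

We approximate $f$ on all of $[0,1]$ by one polynomial of degree $K$, and use its unbiased estimator. There is no thresholding or sample splitting. The next lemma gives the cost of the degree.

\begin{lemma}\label{lem.coef}
Let $0<\delta\le1/4$ and $K\le\delta n$. The Bernstein coefficients of a polynomial $Q$ of degree at most $K$ satisfy
\begin{equation}
\max_j|a_j|\le\Lambda\|Q\|,\qquad\Lambda=\sqrt{\frac\pi\delta}\exp\left((1+2\delta)\frac{K^2}{2n}\right).
\end{equation}
\end{lemma}

For Chebyshev polynomials, the bound $(n+1)e^{K^2/n}$ is proved in \cite[Lemma 4.4]{vkvk}. We need a prefactor free of $n$ in order to reach $L\ll\ln n$, and the factor $1/2$ in the exponent in order to obtain the leading constant.

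We apply Lemma~\ref{lem.coef} to the \emph{correction} to the MLE. The variance of that correction is then bounded as follows.

\begin{lemma}\label{lem.var}
For all $P\in\cM_S$ and real $d_0,\ldots,d_n$, we have $\Var_P\big(\sum_id_{X_i}\big)\le9(S\wedge n)\max_jd_j^2$.
\end{lemma}

\subsection{Bias}

Besides the best approximation, we use a polynomial whose error is concentrated near zero.

\begin{lemma}\label{lem.G}
For $K\ge4$ there is a polynomial $G_K$ of degree at most $K$ such that, on $[0,1]$,
\begin{equation}
|f(x)-G_K(x)|\lesssim K^{-2\alpha}\left(1\wedge\frac1{K^2x}\right).
\end{equation}
If $\alpha>1$, then also $|f(x)-G_K(x)|\lesssim xK^{2-2\alpha}$.
\end{lemma}

The size of the correction is governed by the bias per symbol of the MLE, which is $O(n^{-\alpha})$ for $\alpha\le1$. For $\alpha>1$ we first remove the leading term of this bias. Put $f^*=f$ for $\alpha\le1$, and
\begin{equation}
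f^*=f-\frac hn,\qquad h(x)=\binom\alpha2(x^{\alpha-1}-x^\alpha),\qquad\text{for }\alpha>1.
\end{equation}

\begin{lemma}\label{lem.fstar}
We have $\|B_n[f^*]-f\|\lesssim n^{-\alpha}$, and $E_K(f^*)\lesssim n^{-\alpha}$ for $K\ge\sqrt n$.
\end{lemma}

\subsection{Lower bounds}

The usual argument constructs two priors that the data cannot distinguish. It cannot give \eqref{eq.headline}, because an entropy gap of that size can be detected by \eqref{eq.minimaxrisk}. We work directly with the mean of the estimator.

Averaging an estimator over all relabelings of the alphabet increases neither $\sB$ nor $\sV$, so we may assume that it is \emph{symmetric}. For a symmetric estimator, symbols of equal probability must share the variance budget. We therefore set aside a \emph{reservoir} containing many symbols at each of the probabilities $1/n,\ldots,M/n$. Its presence limits how the mean can depend on any other small probability.

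\begin{lemma}\label{lem.reservoir}
Let $\hat F$ be symmetric with $\sV(\hat F)\le v$. Let $m\ge0$ and $M$ be integers, and suppose $0<2n\Delta\le M\le n/4$. Fix the probabilities of all but two symbols so that they sum to $1-w$ with $w\ge1/2$, and so that at least $m$ of them equal $l/n$ for each $l=1,\ldots,M$. Let $\phi(x)$ be the mean of $\hat F$ when the other two symbols have probabilities $x$ and $w-x$. Then, for $0<\theta\le1$ and $K\ge1$,
\begin{equation}
E_K(\phi;\Delta)\le\frac{2(M+1)}\theta\sqrt{v\gamma}\,\exp\left(\frac{n\Delta(\cosh\theta-1)}{1-2M/n}+1-K\theta\right),\qquad\gamma=\frac1{m+1}+\frac{2M}n.
\end{equation}
\end{lemma}

So the mean is very close to a polynomial in each such coordinate, while $f$ is not. We detect the difference with a signed measure. It must be nearly extremal, to give the right constant. It must also have a small first moment, so that it can be applied to nearly all $S$ coordinates.

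\begin{lemma}\label{lem.measure}
For $0<\epsilon<1$ there is $C_1=C_1(\alpha,\epsilon)$ with the following property. For every integer $K\ge C_1$ and every $0<\Delta\le1/4$, there is a finitely supported signed measure $\eta$ on $[0,\Delta]$ which annihilates polynomials of degree at most $K$ and satisfies
\begin{equation}
\|\eta\|\le1,\qquad\int x\,d|\eta|\le\frac{C_1\Delta}{K^2},\qquad\int[f(x)+f(w-x)]\,d\eta(x)\ge(1-\epsilon)\kappa_\alpha\left(\frac\Delta{K^2}\right)^\alpha
\end{equation}
for all $w\in[1/2,1]$.
\end{lemma}

The last lemma adds up the contributions of the coordinates. It does not require the estimator to be a sum over symbols.

\begin{lemma}\label{lem.hybrid}
Let $0<\Delta\le1/4$, and let $\eta$ be a finitely supported signed measure on $[0,\Delta]$ which annihilates affine functions and has $\|\eta\|\le1$. Put $\bar x=\int x\,d|\eta|$. Let $\psi$ be a bounded function on $\{\mathbf x\in[0,\Delta]^N:\sum_jx_j\le1/2\}$. Suppose that $\int\psi\,d\eta(x_i)\ge\sigma\ge0$ for every $i$ and all values of the other coordinates with $\sum_{j\ne i}x_j\le1/4$. Then
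\begin{equation}
\sup|\psi|\ge(1-8N\bar x)N\sigma.
\end{equation}
\end{lemma}

\section{Proofs of the upper bounds}\label{sec.upper}

\subsection{Bounding the variance}

Let $0<\delta\le1/4$ and $4\vee\sqrt n\le K\le\delta n$. Let $Q$ be either $G_K$ or the best approximation to $f$ of degree $K$, and let $a_j$ be its Bernstein coefficients. Define
\begin{equation}\label{eq.estimator}
\hat F=\sum_{i=1}^Sa_{X_i},\qquad\text{so that}\qquad\bE_P\hat F-F(P)=\sum_{i=1}^S(Q-f)(p_i).
\end{equation}

Let $Q^*$ be the best approximation to $f^*$ of degree $K$. The numbers $a_j-Q^*(j/n)$ are the Bernstein coefficients of $Q-B_n[Q^*]$, which has degree at most $K$. By Lemmas~\ref{lem.G} and~\ref{lem.fstar},
\begin{equation}
\|Q-B_n[Q^*]\|\le\|Q-f\|+\|f-B_n[f^*]\|+\|f^*-Q^*\|\lesssim n^{-\alpha}.
\end{equation}
Lemma~\ref{lem.coef} now shows that $d_j=a_j-f^*(j/n)$ satisfies $\max_j|d_j|\lesssim\Lambda n^{-\alpha}$.

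If $\alpha\le1$, then $\hat F=F(P_n)+\sum_id_{X_i}$. If $\alpha>1$, there is an additional term $-n^{-1}\sum_ih(X_i/n)$. Since $h$ is H\"older continuous with exponent $\alpha-1$, changing one observation moves this term by $O(n^{-\alpha})$. Its variance is therefore $O(n^{1-2\alpha})$ by the bounded differences inequality. This is $O(n^{2-2\alpha}v_0)$ by Lemma~\ref{lem.v0} in Appendix~\ref{app.aux}. With Lemma~\ref{lem.var} we obtain
\begin{equation}
\sqrt{\sV(\hat F)}\le(1+\zeta_n)\sqrt{v_0}+C\Lambda\sqrt{S\wedge n}\,n^{-\alpha},
\end{equation}
where $C$ and the sequence $\zeta_n\to0$ depend only on $\alpha$.

Suppose that $v\ge Av_0$ and $L\ge2$. Then \eqref{eq.L} gives $(S\wedge n)n^{-2\alpha}\le2e^{-L}v$, and so
\begin{equation}\label{eq.budget}
\sqrt{\sV(\hat F)}\le\left[\frac{1+\zeta_n}{\sqrt A}+C\sqrt{\frac{2\pi}\delta}\exp\left((1+2\delta)\frac{K^2}{2n}-\frac L2\right)\right]\sqrt v.
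\end{equation}

\subsection{Bounding the bias: proof of Theorem~\ref{thm.upper}}

Let $L_0=L_0(\alpha,A)$ be large, and suppose first that $L\ge L_0$. Then $n\ge L_0$ as well. Take $\delta=1/4$, $K=\lfloor\sqrt{nL}/4\rfloor$ and $Q=G_K$. The conditions on $K$ hold, and the bracket in \eqref{eq.budget} is at most $1$. By \eqref{eq.estimator} and Lemma~\ref{lem.G}, we have $\sB(\hat F)\lesssim SK^{-2\alpha}$. For $\alpha>1$ we also have $\sB(\hat F)\lesssim K^{2-2\alpha}$, because $\sum_ip_i=1$. These are the bounds in part 1.

If $L<L_0$, we use the MLE. For $\alpha\le1$, its bias is $O(S/n^\alpha)$. For $\alpha>1$, Lemma~\ref{lem.v0} gives $vn^{2\alpha}/(S\wedge n)\gtrsim n^{2\alpha-2}$. Hence $L<L_0$ forces $n$ to be bounded, and the trivial bound $\sB(F(P_n))\le1$ suffices.

For part 2, fix $\delta\in(0,1/4]$, take $K=\lfloor\sqrt{nL/(1+3\delta)}\rfloor$, and let $Q$ be the best approximation. Since $1\ll L\ll n$, the conditions on $K$ eventually hold, and the bracket in \eqref{eq.budget} tends to $A^{-1/2}<1$. By \eqref{eq.kappa},
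\begin{equation}
\sB(\hat F)\le SE_K(f)\sim(1+3\delta)^\alpha\kappa_\alpha\frac S{(nL)^\alpha}.
\end{equation}
Letting $\delta\to0$ completes the proof.

\subsection{Dirichlet prior smoothing: the upper bound in Theorem~\ref{thm.small}}

Only part 2 needs proof. The estimator is $\hat F=(1+Su)^{-\alpha}\sum_i(X_i/n+u)^\alpha$, and $u\ge1/n$. Multinomial counts are negatively associated~\cite[Appendix A]{mle}, so the summands have nonpositive covariances. Using $|y^\alpha-y_0^\alpha|\le y_0^{\alpha-1}|y-y_0|$ with $y_0=p_i+u$, we get
\begin{equation}
\Var_P(\hat F)\le\sum_{i=1}^S(p_i+u)^{2\alpha-2}\frac{p_i}n\le\frac{Su^{2\alpha-1}}n=v.
\end{equation}
If $Su>1$, the bias is at most $S^{1-\alpha}$, since $\hat F$ and $F(P)$ both lie in $[1,S^{1-\alpha}]$. If $Su\le1$, then
\[
(1-Su)F(P_n)\le\hat F\le F(P_n)+Su^\alpha\qquad\text{and}\qquad Su\,F(P_n)\le S^{2-\alpha}u\le Su^\alpha.
\]
Hence $\sB(\hat F)\le Su^\alpha+\sB(F(P_n))\lesssim Su^\alpha$.

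\section{Proofs of the lower bounds}\label{sec.lower}

\subsection{A nonasymptotic bound}

\begin{lemma}\label{lem.main}
For $0<\epsilon\le1/30$ there is $C_2=C_2(\alpha,\epsilon)\ge1$ with the following property. Suppose that $C_2\le\lambda\le n/C_2$ and $\sV(\hat F)\le e^\lambda(S\wedge n)n^{-2\alpha}$. Then, for every positive integer $N\le\lceil(1-\epsilon)(S-1)\rceil\wedge(n\lambda/C_2)$,
\begin{equation}
\sB(\hat F)\ge(1-15\epsilon)\kappa_\alpha\frac N{(n\lambda)^\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\hat F$ is symmetric. Put $v=e^\lambda(S\wedge n)n^{-2\alpha}$ and
\begin{equation}
\theta=\sqrt\epsilon,\quad\Delta=\frac\lambda{\epsilon n},\quad K=\left\lceil\frac{(1+2\epsilon)\lambda}{\sqrt\epsilon}\right\rceil,\quad M=\lceil2n\Delta\rceil,\quad m=\left\lfloor\frac{\epsilon\,((S-1)\wedge n)}{4M^2}\right\rfloor.
\end{equation}
For $C_2$ large we have $M/n\le\epsilon/8$, $\Delta\le1/4$, $K\ge C_1$, and
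\begin{equation}\label{eq.resolution}
n\lambda\le K^2/\Delta\le(1+3\epsilon)^2n\lambda.
\end{equation}
Let $\eta$ be the measure from Lemma~\ref{lem.measure}.

For each $l=1,\ldots,M$, give $m$ symbols probability $l/n$. This uses $mM\le\lfloor\epsilon(S-1)\rfloor$ symbols and total probability at most $mM^2/n\le1/4$. At least $N+1$ symbols remain. Give $N$ of them probabilities $x_1,\ldots,x_N\in[0,\Delta]$ with $\sum_jx_j\le1/2$, and put all the remaining probability on one further symbol. Call this distribution $P_{\mathbf x}$, and let $\psi(\mathbf x)=F(P_{\mathbf x})-\bE_{P_{\mathbf x}}\hat F$.

Fix all coordinates but $x_i$, with sum at most $1/4$. Then
\[
\psi=\text{const}+f(x_i)+f(w-x_i)-\phi(x_i),
\]
where $w\ge1/2$ and $\phi$ is as in Lemma~\ref{lem.reservoir}. In that lemma,
\begin{equation}
\gamma\le\frac{10M^2}{\epsilon(S\wedge n)},\qquad\frac{n\Delta(\cosh\theta-1)}{1-2M/n}\le\frac\lambda2\cdot\frac{1+\epsilon}{1-\epsilon/4}\le\left(\frac12+\epsilon\right)\lambda,\qquad K\theta\ge(1+2\epsilon)\lambda.
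\end{equation}
Here we used $\cosh\theta-1\le\theta^2(1+\theta^2)/2$. Since $\sqrt{v\gamma}\le M\sqrt{10/\epsilon}\,e^{\lambda/2}n^{-\alpha}$, it follows that
\begin{equation}
\left|\int\phi\,d\eta\right|\le E_K(\phi;\Delta)\le C(\epsilon)\,\lambda^2e^{-\epsilon\lambda}n^{-\alpha}.
\end{equation}
For $C_2$ large, this is at most $\epsilon\kappa_\alpha(\Delta/K^2)^\alpha$ by \eqref{eq.resolution}. Therefore
\begin{equation}
\int\psi\,d\eta(x_i)\ge(1-2\epsilon)\kappa_\alpha\left(\frac\Delta{K^2}\right)^\alpha\ge\frac{1-2\epsilon}{(1+3\epsilon)^4}\cdot\frac{\kappa_\alpha}{(n\lambda)^\alpha}\ge\frac{(1-14\epsilon)\kappa_\alpha}{(n\lambda)^\alpha}.
\end{equation}
Finally, $8N\int x\,d|\eta|\le8C_1/C_2\le\epsilon$ for $C_2$ large. Lemma~\ref{lem.hybrid} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.lower}}

Whenever $L<n$, \eqref{eq.L} gives $v\le e^L(S\wedge n)n^{-2\alpha}$. Under the assumptions of part 2, Lemma~\ref{lem.main} eventually applies for each fixed $\epsilon$, with $\lambda=L$ and $N=\lceil(1-\epsilon)(S-1)\rceil$. Letting $\epsilon\to0$ proves part 2.

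For part 1, fix $\epsilon=1/30$. If $L<n/C_2^2$, apply Lemma~\ref{lem.main} with $\lambda=C_2L$ and $N=\lceil(1-\epsilon)(S-1)\rceil\wedge\lfloor nL\rfloor$. This gives the claim, since $N\gtrsim S\wedge nL$.

If $L\ge n/C_2^2$, then $L\asymp n$. It suffices to show that every estimator has $\sB(\hat F)\gtrsim(S\wedge n^2)/n^{2\alpha}$. Take $N=(S-1)\wedge n^2$, $\Delta=1/4$ and $K=C_3n$. Choose the integer constant $C_3$ so large that Lemma~\ref{lem.measure} applies and gives $8N\int x\,d|\eta|\le1/2$. Define $\psi$ as in the proof of Lemma~\ref{lem.main}, with no reservoir. The mean of $\hat F$ is a polynomial of degree at most $n$ in each $x_i$, so $\eta$ annihilates it. Hence Lemma~\ref{lem.hybrid} applies with $\sigma\asymp n^{-2\alpha}$, and the bound follows.

\subsection{The lower bounds in Theorem~\ref{thm.small}}

Lemma~\ref{lem.cr} in Appendix~\ref{app.aux} gives $2b^*(v)\ge r-\pi\sqrt{nv}$. Under the assumptions of part 1, \eqref{eq.source} gives $v_0\lesssim r^2/n$. This proves part 1.

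For part 2, let $x=c(u\wedge S^{-1})$ with $0<c\le1/2$, and consider $P_t=(t,\ldots,t,1-(S-1)t)$ for $0\le t\le x$. The Fisher information of one observation is
\[
\frac{S-1}{t(1-(S-1)t)}\le\frac{2S}t.
\]
By Lemma~\ref{lem.cr}, the mean of an estimator with $\sV(\hat F)\le v$ changes along this path by at most
\begin{equation}
\sqrt{8nSvx}=\sqrt8\,Sx^\alpha(x/u)^{1/2-\alpha}\le\sqrt8\,c^{1/2-\alpha}Sx^\alpha.
\end{equation}
On the other hand, $F(P_x)-F(P_0)\ge(S-1)(x^\alpha-x)\ge Sx^\alpha/4$. For a small enough constant $c$ we conclude that $\sB(\hat F)\ge Sx^\alpha/16$.

\subsection{Proofs of the corollaries}

Corollary~\ref{cor.frontier} follows at once from Theorems~\ref{thm.upper} and~\ref{thm.lower}.

For Corollary~\ref{cor.entropy}, suppose that $n\gg S/\ln\ln S$. By \eqref{eq.source} and Lemma~\ref{lem.v0}, we have $v_0\asymp(\ln S)^2/n\to0$. Hence
\[
L(Av_0)=\ln(1+n/S)+2\ln\ln S+O(1).
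\]
This satisfies $1\ll L\ll n$ and $S\ll nL$, so Corollary~\ref{cor.frontier} applies. If instead $n=O(S/\ln\ln S)$ and $v=(\ln S)^c/n$, then $L=O(\ln\ln S)$ and $nL=O(S)$. Theorem~\ref{thm.lower} then bounds the bias away from zero. By \eqref{eq.source} this covers $v=Av_0$, and passing to subsequences gives the final assertion.

For Corollary~\ref{cor.power}, \eqref{eq.source} and Lemma~\ref{lem.v0} show that $L(Av_0)$ has order $1$, $\ln(en/S)$ and $\ln n$ in the three cases. Now apply Corollary~\ref{cor.frontier}.

For Corollary~\ref{cor.variance}, fix $\beta'>0$ and let $v=S^{1+\beta'}/n^{2\alpha}$. Then $L\sim\beta'\ln S$, $1\ll L\ll n$ and $S\ll nL$. If $\beta'<\beta$, Theorem~\ref{thm.lower} eventually gives $b^*(v)>cS/(n\ln S)^\alpha$, which proves \eqref{eq.varlower}. If $\beta'>\beta$ and $v_0\le S^{1+\beta}/n^{2\alpha}$, Theorem~\ref{thm.upper} eventually gives the opposite strict inequality.

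In the two special cases, \eqref{eq.source} gives $v_0\le S^{1+o(1)}/n^{2\alpha}$. Theorem~\ref{thm.upper} with $\beta'=1/2$ then shows that the minimax risk is $O(S^2/(n\ln S)^{2\alpha})$. A rate-optimal estimator therefore satisfies the hypothesis of \eqref{eq.varlower} for some $c$, and we may take $c'=\beta/2$.

\appendices

\section{Auxiliary lemmas}\label{app.aux}

The bounded differences inequality~\cite[Corollary 3.2]{blm} states that a function of $n$ independent variables which moves by at most $c$ when one variable is changed has variance at most $nc^2/4$.

We also need two classical results of Bernstein. For $\theta\ge0$, let
\begin{equation}
\mathcal E(\Delta,\theta)=\{z\in\mathbb C:|z|+|\Delta-z|=\Delta\cosh\theta\}=\left\{\tfrac\Delta2(1-\cos(\varphi+\ii\theta)):\varphi\in\mathbb R\right\}.
\end{equation}

\begin{lemma}[{\cite[Chapters 4 and 7]{dl}}]\label{lem.ellipse}
\leavevmode
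\begin{enumerate}
\item If $Q$ has degree at most $K$, then $|Q(z)|\le e^{K\theta}\|Q\|$ on $\mathcal E(1,\theta)$.
\item If $\theta>0$ and a real polynomial $\phi$ satisfies $|\phi|\le U$ on $\mathcal E(\Delta,\theta)$, then $E_K(\phi;\Delta)\le2Ue^{-K\theta}/(e^\theta-1)$.
\end{enumerate}
\end{lemma}

The next lemma is the integrated Cram\'er--Rao inequality; compare~\cite{low,dsh}.

\begin{lemma}\label{lem.cr}
Let $(P_t)_{0\le t\le x}$ be a line segment in $\cM_S$, and let $I(t)$ be the Fisher information of one observation. Then
\[
|\bE_{P_x}\hat F-\bE_{P_0}\hat F|\le\sqrt{n\sV(\hat F)}\int_0^x\sqrt{I(t)}\,dt.
\]
In particular, $|\bE_P\hat F-\bE_{P'}\hat F|\le\pi\sqrt{n\sV(\hat F)}$ for all $P,P'\in\cM_S$.
\end{lemma}

\begin{proof}
The derivative of the mean is the covariance of $\hat F$ with the score. The first claim follows from the Cauchy--Schwarz inequality. For $P_t=(1-t)P+tP'$ we have
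\[
I(t)\le\sum_{i:\,p_i+p_i'>0}\frac{p_i^2+p_i'^2}{(1-t)p_i+tp_i'}\le\frac1{1-t}+\frac1t=\frac1{t(1-t)},
\]
and $\int_0^1(t(1-t))^{-1/2}dt=\pi$.
\end{proof}

\begin{lemma}\label{lem.v0}
If $\alpha>1$, then $v_0\gtrsim1/n$. If $\alpha=1$, then $v_0\ge\ln^2((S\wedge n)/2)/(\pi^2n)$. If $\alpha<1$ and $n/S$ exceeds a constant depending on $\alpha$, then $v_0\gtrsim S^{2-2\alpha}/n$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem.cr} to the MLE, with $P'$ a point mass. The mean under $P'$ is $0$ for entropy and $1$ otherwise.

For $\alpha>1$, let $P$ be uniform on two symbols. Since $x^\alpha\le(2-\alpha)x+(\alpha-1)x^2$ and $n\ge2$, the mean under $P$ is at most $1-(\alpha-1)/4$.

In the other cases let $P$ be uniform on $S$ symbols. For $\alpha=1$, the bias is at most $\ln(1+(S-1)/n)$ in absolute value~\cite[Proposition 1]{paninski}, so the mean is at least $\ln((S\wedge n)/2)$. For $\alpha<1$, \eqref{eq.source} shows that the mean is at least $S^{1-\alpha}(1-C(S/n)^\alpha)$.
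\end{proof}

\section{Proofs of main lemmas}

\subsection{Proof of Lemma~\ref{lem.coef}}

Since $a_0=Q(0)$ and $a_n=Q(1)$, assume that $0<j<n$. Put $p=j/n$, $q=1-p$ and $D=q+pe^{\ii\varphi}$. From the identity $\sum_ka_k\binom nkx^ky^{n-k}=(x+y)^nQ(x/(x+y))$ we get
\begin{equation}\label{eq.cauchy}
a_j\binom njp^jq^{n-j}=\frac1{2\pi}\int_{-\pi}^\pi D^nQ(z)e^{-\ii j\varphi}\,d\varphi,\qquad z=\frac{pe^{\ii\varphi}}D.
\end{equation}
For almost every $\varphi$ we have $D\ne0$ and $|z|+|1-z|=1/|D|$. Thus $z\in\mathcal E(1,\theta)$ with $\cosh\theta=1/|D|$. Writing $n'=(1-\delta)n$, Lemma~\ref{lem.ellipse} gives
\[
|D^nQ(z)|\le\|Q\|\,|D|^{\delta n}\exp(K\theta-n'\ln\cosh\theta).
\]
For $0\le s<1$,
\[
\sup_\theta\,(s\theta-\ln\cosh\theta)=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}\le\frac{s^2}2(1+s^2).
\]
With $s=K/n'\le4\delta/3$ and $\delta\le1/4$, this yields
\[
K\theta-n'\ln\cosh\theta\le\frac{K^2}{2n}\cdot\frac{1+16\delta^2/9}{1-\delta}\le(1+2\delta)\frac{K^2}{2n}.
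\]
Next, $|D|^2=1-4pq\sin^2(\varphi/2)\le\exp(-4pq\varphi^2/\pi^2)$, so
\[
\frac1{2\pi}\int_{-\pi}^\pi|D|^{\delta n}d\varphi\le\sqrt{\frac\pi{8\delta npq}}.
\]
Finally, $\binom njp^jq^{n-j}\ge(8npq)^{-1/2}$ by \cite[Lemma 17.5.1]{ct}. Inserting these bounds into \eqref{eq.cauchy} proves the lemma.

\subsection{Proof of Lemma~\ref{lem.var}}

Assume that $\max_j|d_j|=1$. Changing one observation moves the sum by at most $4$, so its variance is at most $4n$.

For a symbol with $0<p_i\le1/2$, let $\xi_i(Z)=(\mathbf 1\{Z=i\}-p_i)/\sqrt{p_i(1-p_i)}$. The products $\prod_{t\in U}\xi_i(Z_t)$, for $U\subseteq\{1,\ldots,n\}$, form an orthonormal basis of the functions of $(\mathbf 1\{Z_t=i\})_{t\le n}$. Let $c_{i,U}$ be the coefficients of $d_{X_i}$ in this basis, so that $\sum_Uc_{i,U}^2\le1$. For two distinct such symbols, $\rho=\bE\,\xi_i(Z)\xi_k(Z)$ satisfies $|\rho|\le2\sqrt{p_ip_k}\le1$. Hence
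\[
|\mathsf{Cov}(d_{X_i},d_{X_k})|=\Big|\sum_{U\ne\emptyset}c_{i,U}c_{k,U}\rho^{|U|}\Big|\le2\sqrt{p_ip_k}.
\]
The sum over these symbols thus has variance at most $S+2(\sum_i\sqrt{p_i})^2\le3S$. Symbols with $p_i=0$ contribute constants, and at most one symbol has $p_i>1/2$. The standard deviation of the whole sum is therefore at most $\sqrt{3S}+1\le3\sqrt S$.

\subsection{Proof of Lemma~\ref{lem.G}}

Let $T_J$ be the Chebyshev polynomial of degree $J\ge1$. We use the Fej\'er kernel in algebraic form,
\[
W_J(x)=\frac{1-T_J(1-2x)}{2J^2x},\qquad W_J(\sin^2y)=\frac{\sin^2Jy}{J^2\sin^2y}.
\]
It is a polynomial of degree $J-1$ with $W_J(0)=1$. On $[0,1]$,
\begin{equation}\label{eq.fejer}
0\le W_J(x)\le1\wedge\frac1{J^2x},\qquad1-W_J(x)\le2J^2x,
\end{equation}
where the second bound follows from Markov's inequality for the derivative of a polynomial. As a polynomial in $t$,
\[
W_K(-t)=1+\frac{K^2-1}3t+\frac{2(K^2-1)(K^2-4)}{45}t^2+\cdots
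\]
has nonnegative coefficients. Hence $W_K(-t)\ge1+K^4t^2/32$ for $K\ge4$ and $t\ge0$.

Put $\omega=\sin(\pi\alpha)/\pi$ for $\alpha\ne1$, and $\omega=1$ for $\alpha=1$. For $0<\alpha<2$ and $x\in[0,1]$ we have the standard representation
\[
f(x)=f(1)x+\omega\int_0^\infty\left(\frac x{x+t}-\frac x{1+t}\right)t^{\alpha-1}dt.
\]
Define
\[
G_K(x)=f(1)x+\omega\int_0^\infty\left(\frac x{x+t}\left(1-\frac{W_K(x)}{W_K(-t)}\right)-\frac x{1+t}\right)t^{\alpha-1}dt.
\]
The integrand is a polynomial in $x$ of degree at most $K$, and the integral converges for every $x\in[0,1]$. So $G_K$ is a polynomial of degree at most $K$. Moreover,
\[
|f(x)-G_K(x)|\le W_K(x)\int_0^\infty\frac x{x+t}\cdot\frac{t^{\alpha-1}}{1+K^4t^2/32}\,dt.
\]
The first claim follows from $x/(x+t)\le1$ and \eqref{eq.fejer}. For $\alpha>1$, the second follows from $x/(x+t)\le x/t$.

\subsection{Proof of Lemma~\ref{lem.fstar}}

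For $\alpha\le1$, use \eqref{eq.source} and \eqref{eq.kappa}. Let $\alpha>1$. Applying the same two results with the exponents $\alpha-1$ and $\alpha$ gives $\|B_n[h]-h\|\lesssim n^{1-\alpha}$ and
\[
E_K(f^*)\lesssim K^{-2\alpha}+K^{2-2\alpha}/n\lesssim n^{-\alpha}.
\]
It remains to show that $|B_n[f](x)-f(x)-h(x)/n|\lesssim n^{-\alpha}$.

Let $X$ be binomial with parameters $n$ and $x$. If $x\le1/n$, each of the three terms is $O(n^{-\alpha})$, since $\bE X^\alpha\le\bE X^2\le2$. If $x>1/n$, put $Y=X/(nx)$. For all $y\ge0$,
\[
\Big|y^\alpha-\sum_{k=0}^3\binom\alpha k(y-1)^k\Big|\lesssim(y-1)^4.
\]
We have $\bE(Y-1)^2=(1-x)/(nx)$, $|\bE(Y-1)^3|\le(nx)^{-2}$ and $\bE(Y-1)^4\le4(nx)^{-2}$. Therefore
\[
B_n[f](x)=x^\alpha\,\bE Y^\alpha=f(x)+h(x)/n+O(x^{\alpha-2}n^{-2}),
\]
and $x^{\alpha-2}n^{-2}\le n^{-\alpha}$.

\subsection{Proof of Lemma~\ref{lem.reservoir}}

The mean
\[
g(P)=\sum_{z_1,\ldots,z_n}\hat F(z_1,\ldots,z_n)\prod_{t=1}^nP(z_t)
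\]
is a symmetric polynomial in the entries of $P$. Thus $g$ and $\phi$ extend to complex arguments. Label the symbol of probability $w-x$ as $S$.

Fix $l\in\{1,\ldots,M\}$, put $q=l/n$, and let $P$ be the distribution with $x=q$. Let $\mathcal I$ consist of the symbol of probability $x$ and $m$ of the fixed symbols of probability $q$. For $z\in\mathbb C$ and $i\in\mathcal I$, define
\[
P^{(i)}=P+(z-q)(\mathbf e_i-\mathbf e_S),\qquad\ell_i=\prod_{t=1}^n\frac{P^{(i)}(Z_t)}{P(Z_t)},
\]
where $\mathbf e_i$ is the $i$th unit vector. Each $P^{(i)}$ sums to one and vanishes wherever $P$ does. Hence $\bE_P\ell_i=1$. By symmetry, $\bE_P[\hat F\ell_i]=g(P^{(i)})=\phi(z)$ for every $i\in\mathcal I$.

Put $\tau=q/w\le2M/n$ and
\[
D=|z-q|^2\left(\frac1q+\frac1{w-q}\right)=\frac{|z-q|^2}{q(1-\tau)}.
\]
Independence of the observations gives $\bE_P|\ell_i|^2=(1+D)^n$, and $\bE_P\,\ell_i\overline{\ell_k}=(1+\tau D)^n$ for $i\ne k$. By convexity, $(1+\tau D)^n-1\le\tau((1+D)^n-1)$. The average $\ell$ of the $m+1$ ratios $\ell_i$ therefore satisfies $\bE_P|\ell-1|^2\le\gamma e^{nD}$. By the Cauchy--Schwarz inequality,
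\begin{equation}\label{eq.step}
|\phi(z)-\phi(q)|=\big|\bE_P[(\hat F-\bE_P\hat F)(\ell-1)]\big|\le\sqrt{v\gamma}\exp\left(\frac{n|z-q|^2}{2q(1-2M/n)}\right).
\end{equation}
This holds for every $l\le M$, with the same function $\phi$. Taking $z=(l-1)/n$ bounds each increment of $\phi$ along the grid by $e\sqrt{v\gamma}$. Hence
\begin{equation}\label{eq.grid}
|\phi(l/n)-\phi(0)|\le Me\sqrt{v\gamma},\qquad1\le l\le M.
\end{equation}

Now let $z=\frac\Delta2(1-\cos(\varphi+\ii\theta))$. Then $0<|z|=\frac\Delta2(\cosh\theta-\cos\varphi)\le2\Delta$, and
\[
|z|-\operatorname{Re}z=\frac\Delta2(\cosh\theta-1)(1+\cos\varphi)\le\Delta(\cosh\theta-1).
\]
Choose the level $l=\lceil n|z|\rceil\le M$. Since $|z|\le q\le|z|+1/n$,
\[
\frac{|z-q|^2}q=\frac{|z|^2}q+q-2\operatorname{Re}z\le2\Delta(\cosh\theta-1)+\frac1n.
\]
Together with \eqref{eq.step} and \eqref{eq.grid}, this shows that on $\mathcal E(\Delta,\theta)$,
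\[
|\phi(z)-\phi(0)|\le(M+1)\sqrt{v\gamma}\exp\left(\frac{n\Delta(\cosh\theta-1)}{1-2M/n}+1\right).
\]
Apply Lemma~\ref{lem.ellipse} to $\phi-\phi(0)$, and use $e^\theta-1\ge\theta$.

\subsection{Proof of Lemma~\ref{lem.measure}}

Let $\delta>0$ be small, and put $J=\lceil\delta K\rceil$. By the equioscillation theorem, there is a finitely supported signed measure $\eta_0$ on $[0,1]$ with $\|\eta_0\|=1$ which annihilates polynomials of degree at most $K+J$ and has $\int f\,d\eta_0=E_{K+J}(f)$.

Define $d\eta_1=W_J\,d\eta_0$. This measure annihilates polynomials of degree at most $K$. By \eqref{eq.fejer}, $\|\eta_1\|\le1$ and $\int x\,d|\eta_1|\le J^{-2}\le(\delta K)^{-2}$. Since $\eta_0$ annihilates $(1-W_J)G_K$, Lemma~\ref{lem.G} and \eqref{eq.fejer} give
\[
\int f\,d\eta_1=E_{K+J}(f)-\int(1-W_J)(f-G_K)\,d\eta_0\ge E_{K+J}(f)-CJ^2K^{-2\alpha-2}.
\]
After multiplication by $K^{2\alpha}$, the right side tends to $\kappa_\alpha(1+\delta)^{-2\alpha}-C\delta^2$. Choosing $\delta=\delta(\alpha,\epsilon)$ small, we obtain $\int f\,d\eta_1\ge(1-\epsilon/2)\kappa_\alpha K^{-2\alpha}$ for all large $K$.

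Let $\eta$ be the image of $\eta_1$ under $x\mapsto\Delta x$. It has the required norm and first moment. The function $f(\Delta x)-\Delta^\alpha f(x)$ is linear in $x$, so $\int f\,d\eta=\Delta^\alpha\int f\,d\eta_1$. For $w\in[1/2,1]$ and $k\ge2$ we have $|f^{(k)}(w)|/k!\le2^k$. Taylor expansion at $w$ therefore gives
\[
\left|\int f(w-x)\,d\eta(x)\right|\le\sum_{k>K}(2\Delta)^k\le16\Delta^22^{-K}\le16\Delta^\alpha2^{-K}.
\]
For large $K$, this is at most $(\epsilon/2)\kappa_\alpha(\Delta/K^2)^\alpha$, uniformly in $\Delta$ and $w$.

\subsection{Proof of Lemma~\ref{lem.hybrid}}

Write $\eta=\eta_+-\eta_-$ for the Jordan decomposition, and let $\delta_0$ be the unit mass at zero. The measures $\mu_\pm=2\eta_\pm+(1-\|\eta\|)\delta_0$ are probability measures with common mean $\bar x$, and $\mu_+-\mu_-=2\eta$.

Let $U=\sup|\psi|$ and $\chi(s)=(1-4s)\vee0$. Define $\tilde\psi(\mathbf x)=\chi(\sum_jx_j)\psi(\mathbf x)$, and extend it by zero to $[0,\Delta]^N$. Fix all coordinates but $x_i$, and let $s$ be their sum. If $s\le1/4$, the hypothesis and the Lipschitz bound $|\chi(s+x_i)-\chi(s)|\le4x_i$ give
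\[
\int\tilde\psi\,d\eta(x_i)\ge\chi(s)\sigma-4U\bar x\ge(1-4s)\sigma-4U\bar x.
\]
If $s>1/4$, the integral is zero and the same inequality holds.

Pass from $\mu_-^{\otimes N}$ to $\mu_+^{\otimes N}$ by changing one factor at a time. At each step the other coordinates have expected sum at most $N\bar x$. Hence
\[
2U\ge\int\tilde\psi\,d\mu_+^{\otimes N}-\int\tilde\psi\,d\mu_-^{\otimes N}\ge2N\big[(1-4N\bar x)\sigma-4U\bar x\big].
\]
Rearranging gives $U\ge N\sigma(1-4N\bar x)/(1+4N\bar x)\ge(1-8N\bar x)N\sigma$.

\end{document}
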